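# Obtaining Costly Unverifiable Information in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

### The Exact Limit for Symmetric Risk-Neutral Appraisers

## Abstract

A principal owns an object. Agents can examine it by running costly tests, covertly and adaptively. Nothing they say can be verified, but she may sell them the object. We determine exactly how much she can learn in *every* Nash equilibrium.

The model is finite, with a known prior and unrestricted payments. There are $n\ge2$ risk-neutral agents, who share the object's value, have the same tests with conditionally i.i.d. results, and communicate only through the principal.

The limit is a canonical partition of the test results: the coarsest one whose finer details can be forged without loss. Every finite mechanism, however interactive, has an equilibrium that reveals nothing about the object beyond the agents' cells. A suitable mechanism reveals all these cells in every equilibrium, with probability arbitrarily close to 1.

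If tests are reproducible, two agents suffice, the answer is exact, and the principal's expected loss can be arbitrarily close to the cost of one cheapest examination. For generic noisy tests she can guarantee either all results or nothing, and one inequality decides which. We also give a prior-free two-agent mechanism that approaches the optimal accuracy when reproducible tests are run in a fixed order.

**Keywords:** information elicitation; costly learning; full implementation

## 1 Introduction

Suppose you hire an expert to appraise a painting. He can inspect the canvas, trace its provenance and analyze its pigments, choosing each step in light of the previous ones. You see none of this. He may:

(a) do nothing and invent a plausible report;

(b) run the cheap tests and invent the rest;

(c) run one test and present it as another.

You could hire a second expert and reward agreement, but this leaves an equilibrium in which neither works.

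Segal-Halevi, Alkoby, Sharbaf and Sarne [16] found a different source of discipline: the expert can be made to buy the object. In their model one agent can learn the value $v$ by one test of cost $c$. Their mechanism can be made truthful exactly when
$$c<E[(v-Ev)^+].$$
They conjectured that no mechanism does better, and asked about several effort levels and unknown priors. These questions are parts of a larger one:

> *When a possible sale is the only link between reports and reality, exactly which information can be obtained, whichever equilibrium the agents play?*

We answer it for any finite collection of tests and any number $n\ge 2$ of symmetric risk-neutral agents with conditionally independent results. We assume a known prior, unrestricted payments and no side communication. In general only part of the information can be obtained, and we identify that part.

Informally, a partition of the test results is *forgeable* if an agent can fake everything beyond his cell without being detected, saving at least as much as he loses as a buyer. We prove that there is a unique coarsest forgeable partition $P^*$. No finite mechanism guarantees more than $P^*$, and a suitable mechanism delivers it in every equilibrium (Section 3).

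Tests are *reproducible* if all agents would get the same results. In that case two agents do as well as any number. The principal pays essentially for a single examination and almost never parts with the object (Section 4). That examination can cost arbitrarily many times the object's largest possible value, although with one agent its cost must stay below $E[(v-Ev)^+]$.

The limit is explicit in two natural cases (Section 5).

- For generic noisy tests, if *any one* testing plan satisfies the analogue of the inequality above, then *all* results can be obtained, however expensive. Otherwise nothing can be guaranteed.
- For reproducible tests in a fixed order, the principal obtains the estimate reached at the first moment when no continuation satisfies that inequality.

Section 5 also settles the conjecture of [16]. Section 6 gives a prior-free mechanism. Section 7 credits earlier work, and Section 8 discusses the assumptions.

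## 2 The Model

A *principal* (she) owns an object. Its state $\omega$ is drawn from a commonly known, full-support prior on a finite set. Its value to everyone is $v=v(\omega)\in[0,1]$.

There are $n$ *agents* (each he), with access to the same tests $1,\dots,m$. Test $j$ costs $c_j\ge0$, has finitely many possible results, and may have lower-numbered tests as prerequisites. An agent runs each test at most once; repetitions can be listed as separate tests. Put $\bar c=\sum_j c_j$.

Let $X^i$ be the vector of results that agent $i$ would obtain from all tests. Given $\omega$, the vectors $X^1,\dots,X^n$ are i.i.d., with a commonly known law. Let $\mathcal X$ be the set of vectors of positive probability, and $q$ the least of these probabilities. Tests are *reproducible* if all $X^i$ equal one function $X$ of $\omega$.

A *plan* $\tau$ is a possibly empty decision tree of tests that respects prerequisites. Write $C(\tau)$ for its expected cost and $\mu_\tau$ for the posterior mean of $v$ after running it. Let $L$ be the finite set of pairs $(\tau,\ell)$, where $\ell$ is a leaf of $\tau$.

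A *mechanism* is a protocol with finitely many rounds and messages, to which the principal commits. She may randomize and talk to each agent privately. Agents communicate only through her, and may run tests unobserved at any time. At the end she produces an output, makes or collects payments of any size, and possibly gives the object to an agent. The state is never revealed.

An agent's utility is $v$ if he gets the object, plus payments received, minus testing costs. As in [16], the principal's *loss* is the value she gives away plus her net payments. *Equilibrium* means mixed Nash equilibrium. Participation can be secured by a flat wage, so we ignore it until Section 4.

Postponing a test until the agent's next reply is due, or dropping it if none is due, changes no message and increases no cost. We therefore consider only strategies that test just before replying. Strategies are defined on all sequences of results, including those of probability zero.

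## 3 The Limit of Elicitation

Throughout this section $n\ge2$.

### 3.1 Forgeable partitions

In an *interview* along a plan $\tau$, the principal asks for the result of the first test, follows the branch indicated by the answer, and continues to a leaf. The agent sees the questions one at a time and is not told $\tau$.

A *responder* $S$ is a mixed strategy for interviews. It may run any tests and give any answers. The responders form a finite-dimensional simplex. Let $k_S(x;\tau,\ell)$ be the probability that an interview along $\tau$ ends at $\ell$ when the true results are $x$. Thus $k_S:\mathcal X\to[0,1]^L$. The *honest* responder $H$ runs each requested test and reports its result.

Let $P$ be a partition of $\mathcal X$, and let $P(x)$ be the cell containing $x$. A function is *$P$-measurable* if it is constant on cells. Imagine that the principal knew the other agents' cells,
$$R=(P(X^2),\dots,P(X^n)).$$
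She could then make agent 1 a *$P$-offer* $o=(r,\tau,a,w)$. If $R=r$, he is interviewed along $\tau$. At leaf $\ell$ he gets the object with probability $a(\ell)$ and receives $w(\ell)\in\mathbb R$. If $R\ne r$, nothing happens. His expected utility $U_o(S)$ is linear in $S$.

A responder $S$ is *$P$-safe* if $U_o(S)\ge U_o(H)$ for every $P$-offer $o$. To spell this out, let $\kappa_S(\tau)$ be the random cost that $S$ incurs along $\tau$, and put
$$\Delta_{\tau\ell}=k_H(X^1;\tau,\ell)-k_S(X^1;\tau,\ell).$$
Maximizing $U_o(H)-U_o(S)$ over $w$ and $a$ shows that safety is equivalent to the following, for all $r,\tau,\ell$:
$$E[\mathbf 1_{R=r}\,\Delta_{\tau\ell}]=0, \tag{1}$$
$$E[\mathbf 1_{R=r}(\kappa_H(\tau)-\kappa_S(\tau))]\ \ge\ \sum_{\ell'}\big(E[\mathbf 1_{R=r}\,v\,\Delta_{\tau\ell'}]\big)^+ . \tag{2}$$
Condition (1) says that comparison with the others detects nothing. Condition (2) says that the effort saved covers the trading profit lost.

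The *$P$-resampled* vector $\tilde X^i$ is a fresh draw from the prior on $\mathcal X$, conditioned to lie in the cell $P(X^i)$.

**Definition.** A *$P$-forger* is a $P$-safe responder whose answers, along every plan and conditional on every state $\omega$, are distributed as truthful answers about $\tilde X^1$. The partition $P$ is *forgeable* if it has a forger.

Forgeability is a finite linear feasibility problem. The partition into singletons is always forgeable, by $H$.

### 3.2 The mechanism and the main theorem

A *rehearsal* is an interview held regardless of $R$, with no sale and no payment. A *$P$-challenge* is a finite lottery over $P$-offers and rehearsals, in which every plan is rehearsed with the same probability $\rho>0$. The agent is not told the lottery's outcome.

> **Mechanism 1.** *Parameters:* $\epsilon\in(0,1]$, $K>0$, and a finite grid in $[0,1]$ of mesh $\theta$. Partitions $P_0=\{\mathcal X\},P_1,\dots,P_d$, where $P_{s+1}$ splits the cells of $P_s$ by the values of a function $\phi_s:\mathcal X\to[0,1]^L$. For each $s<d$, a constant $\gamma_s>0$ and a $P_s$-challenge with rehearsal probability $\rho_s$.
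>
> 1. With probability $\epsilon$, the principal secretly picks a *candidate* $i$ and a stage $s<d$, both uniformly. Every agent who is not a candidate is told only that he is a *forecaster*.
> 2. Each forecaster $j$ submits grid vectors $y^j_0,\dots,y^j_{d-1}\in[0,1]^L$. Put $Y^j_0=\mathcal X$. Let $Y^j_{t+1}$ be the cell of $P_{t+1}$ inside $Y^j_t$ on which $\phi_t$ is nearest to $y^j_t$. The output is the list of cells $Y^j_d$.
> 3. The candidate, if any, is told $s$ and faces challenge $s$, with $(Y^j_s)_{j\ne i}$ in place of $R$.
> 4. Suppose this is a rehearsal along $\tau$, ending at $\ell$. Let $j=i-1 \pmod n$ and $y=y^j_s$. The candidate pays $(\gamma_s/\rho_s)\,y(\tau,\ell)$. Forecaster $j$ pays $(K/\rho_s)\sum_{\ell'}\big(y(\tau,\ell')-\mathbf 1_{\ell'=\ell}\big)^2$.

The chance to buy makes a candidate learn something. Forecasters must then learn about it too, in order to predict him, and they need no stake in the object. Their reports serve as evidence at the next stage, where the whole object is available again. The candidate is also fined for being predictable. This pins down what his answers mean, even when he would otherwise be indifferent between strategies.

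**Theorem 1.** *In the model of Section 2, for each $n\ge2$, there is a forgeable partition $P^*$ that every forgeable partition refines. Moreover:*

*(a) Every mechanism has an equilibrium that reveals no more about $\omega$ than $(P^*(X^1),\dots,P^*(X^n))$. That is, the state and the transcript have the same joint law as if the transcript were generated from these cells and independent randomness.*

*(b) For every $\epsilon\in(0,1]$, Mechanism 1 has parameters with $P_d=P^*$ such that, in every equilibrium, $Y^j_d=P^*(X^j)$ with probability 1 for every forecaster $j$.*

In (b) the principal always learns at least $n-1$ cells. With probability at least $1-\epsilon$ she learns all $n$ and keeps the object. If $P^*$ is trivial, then $d=0$ and there is nothing to ask.

Consequently, for any decision with a bounded payoff depending on $\omega$, the supremum of what mechanisms guarantee is exactly the payoff from observing the $n$ cells. Two examples precede the proof.

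**Example 1.** Consider the trivial partition. A forger's answers are independent of $\omega$, so the right side of (2) is $E[(\mu_\tau-Ev)^+]$. The left side is at most $C(\tau)$, with equality for the responder that invents all results. Hence $P^*$ is nontrivial if and only if
$$C(\tau)<E[(\mu_\tau-Ev)^+]\quad\text{for some plan }\tau. \tag{3}$$
With one test that reveals $v$, this is the inequality of [16]. When it fails, no number of agents guarantees any information.

**Example 2.** Let $v=(x_1+x_2)/2$ for independent fair bits, each revealed by a reproducible test of cost $c<1/8$. The partition by $v$ is forgeable: the forger swaps the two tests with probability $1/2$. Proposition 4 below shows that $v$ is $P^*$-measurable, so $P^*$ is this partition. The principal can obtain $v$, but when $v=1/2$ she cannot guarantee learning which bit is 1.

### 3.3 Proof of Theorem 1

For scalar or vector functions on $\mathcal X$, put $\langle f,g\rangle=E[f(X^1)\cdot g(X^1)]$. Let $\Pi_P$ be the orthogonal projection onto $P$-measurable functions, that is, conditional expectation given the cell. Define
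$$(Bf)(x)=E[f(X^2)\mid X^1=x].$$
Conditional independence gives
$$\langle f,Bg\rangle=E\big[E[f(X^1)\mid\omega]\cdot E[g(X^1)\mid\omega]\big].$$
So $B$ is self-adjoint and positive semidefinite, and
$$Bf=Bg\iff E[f(X^1)\mid\omega]=E[g(X^1)\mid\omega]\ \text{ for all }\omega. \tag{4}$$

The *forecast* of a responder is $\phi_S=Bk_S$. It is what a fully informed colleague expects $S$ to answer. By (4), a $P$-safe responder $S$ is a forger exactly when $\phi_S=B\Pi_Pk_H$.

Given a strategy $\sigma$ in any protocol, let $\sigma\circ S$ be the strategy that follows $\sigma$, but passes each of its test requests to $S$ and uses the answer as the result.

**Lemma 1.** *Let $S$ be $P$-safe. Suppose the messages, allocation and payment that agent 1 receives are determined by his own replies, by $R$, and by independent randomness. Then $\sigma\circ S$ earns at least as much as $\sigma$, for every $\sigma$.*

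*Proof.* Fix the independent randomness, a pure $\sigma$ and a value $r$. The tests that $\sigma$ requests, as a function of the results supplied to it, form a plan. His allocation and payment depend only on the leaf reached. This defines a $P$-offer $o$. The event $R=r$ contributes $U_o(H)$ to the payoff of $\sigma$, and $U_o(S)$ to that of $\sigma\circ S$. Sum over $r$ and average. ∎

**Lemma 2.** *A $P$-safe responder $S$ is a $P$-forger if and only if $\phi_S$ is $P$-measurable. If $P$ is forgeable, then $B$ commutes with $\Pi_P$.*

*Proof.* Write $\Pi=\Pi_P$. Since $R$ includes $P(X^2)$, condition (1) gives
$$\Pi Bk_S=\Pi Bk_H. \tag{5}$$
Consider the *full plan*, which runs every test in order. Its coordinates in $k_H$ include the indicators of all points of $\mathcal X$, so they span all functions.

Suppose $S$ is a forger. Substituting $Bk_S=B\Pi k_H$ into (5) gives $\Pi B\Pi=\Pi B$. The left side is self-adjoint, so $\Pi B=B\Pi$. Hence $\phi_S=\Pi Bk_H$, which is $P$-measurable.

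Conversely, suppose $\phi_S$ is $P$-measurable. Then (5) reads $Bk_S=\Pi Bk_H$. Let $X'$ be the vector that $S$ reports along the full plan. By (1) it has the same law as $X^1$. Therefore
$$(Mf)(x)=E[f(X')\mid X^1=x]$$
defines an operator of norm at most 1. The full-plan coordinates give $BM=\Pi B$. Taking adjoints, $M^*B=B\Pi$.

Let $f$ be $P$-measurable and put $u=Bf$. Then $M^*u=u$, so
$$\|Mu-u\|^2=\|Mu\|^2-\|u\|^2\le0.$$
Thus $B^2f=BMu=\Pi Bu$ is $P$-measurable.

So $B^2$ preserves the $P$-measurable functions. Since $B$ is positive semidefinite, it is a polynomial in $B^2$ and preserves them too. Being self-adjoint, it commutes with $\Pi$. Hence $\phi_S=B\Pi k_H$, and $S$ is a forger. ∎

The next lemma shows that an unforgeable partition can always be refined, and that the refinement never goes too far.

**Lemma 3.** *Suppose $P$ is not forgeable. Then there are a $P$-challenge, with expected utility $W(S)$, and a constant $\gamma>0$, such that all maximizers of*
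$$\Phi(S)=W(S)-\tfrac\gamma2\|\phi_S\|^2$$
*have the same forecast $\phi$. This $\phi$ is not $P$-measurable, but it is $Q$-measurable for every forgeable $Q$ that refines $P$.*

*Proof.* Let $\mathcal D$ be the set of responders with a $P$-measurable forecast. It is compact and convex, and contains the responders that never test.

By Lemma 2, no member of $\mathcal D$ is $P$-safe. So the open sets $\{S:U_o(S)<U_o(H)\}$ cover $\mathcal D$, and finitely many of them suffice. By the minimax theorem, some lottery over these finitely many offers makes $H$ strictly better than every member of $\mathcal D$. Add rehearsals with sufficiently small probability. The resulting challenge satisfies, for some $\delta>0$,
$$W(S)\le W(H)-\delta\qquad\text{for all }S\in\mathcal D.$$

Choose $\gamma>0$ with $\frac\gamma2\|\phi_H\|^2<\delta$. Then $\Phi(S)<\Phi(H)$ on $\mathcal D$, so no maximizer has a $P$-measurable forecast. Both $W(S)$ and $\phi_S$ are linear in $S$, and the squared norm is strictly convex. Hence all maximizers share one forecast $\phi$.

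Now let $Q$ refine $P$, let $F$ be a $Q$-forger, and let $S$ be a maximizer. The other agents' $Q$-cells determine their $P$-cells, so Lemma 1 gives $W(S\circ F)\ge W(S)$. In every state, $S\circ F$ answers as $S$ would on the $Q$-resampled vector. By (4) and Lemma 2,
$$\phi_{S\circ F}=B\Pi_Qk_S=\Pi_Q\phi .$$
Projection does not increase the norm, so $S\circ F$ is also a maximizer. Therefore $\Pi_Q\phi=\phi$. ∎

**Existence of $P^*$.** Start from $P_0=\{\mathcal X\}$. While $P_s$ is unforgeable, take $W_s,\gamma_s,\phi_s$ from Lemma 3, and split the cells of $P_s$ by $\phi_s$ to get $P_{s+1}$.

Each step is a strict refinement, so the process reaches a forgeable $P_d$ with $d<|\mathcal X|$. By induction and Lemma 3, every forgeable partition refines every $P_s$. So $P^*=P_d$.

**Proof of (a).** Fix a mechanism and a $P^*$-forger $F$. For a strategy $\sigma$ of agent $j$, let $\tilde\sigma$ denote the behavior obtained by running $\sigma$ on $\tilde X^j$.

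Fix a pure $\sigma$ and a transcript between the principal and this agent. Feed $\sigma$ the principal's messages from that transcript, stopping if a reply departs from it. The test requests form a plan, and the transcript is reproduced at certain leaves. Hence, in every state, $\sigma\circ F$ and $\tilde\sigma$ reproduce it with the same probability.

Given $\omega$, the probability of a complete transcript is a product of one such factor per agent and a factor for the principal. So we may replace $\sigma_j\circ F$ by $\tilde\sigma_j$ for any set of agents. This changes neither the joint law of state and transcript nor the payoffs of the remaining agents.

Restrict every agent to strategies of the form $\sigma\circ F$. By Nash's theorem the restricted game has an equilibrium. Consider one agent, say agent 1, and make the above replacement for all the others. What he faces is then determined by his replies, by $R$ and by independent randomness. By Lemma 1, any deviation $\sigma$ earns at most as much as $\sigma\circ F$, which was available in the restricted game.

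The profile is therefore an equilibrium of the unrestricted game. Making the replacement for all agents gives the claimed joint law.

**Proof of (b).** Use the parameters constructed above, and put
$$\eta^2=d|L|\theta^2+\frac{nd\,\bar c}{\epsilon K}.$$
Choose $\theta$ and $K$ so that $4\eta/\sqrt q$ is less than the distance between any two distinct values of any $\phi_s$.

Fix an equilibrium. An agent's payoff is a sum over his possible roles, and each term depends on his strategy only through his conduct in that role. So he acts optimally in each role. Let $S^i_s$ be agent $i$'s responder as a stage-$s$ candidate.

*Forecasts are accurate.* A pure forecasting strategy of agent $j$ gives functions $y_s:\mathcal X\to[0,1]^L$. Let $i=j+1 \pmod n$. Neither the choice of a rehearsal nor its course depends on the forecasts. So $j$'s ex-ante expected fine is a constant plus
$$\frac{\epsilon K}{nd}\sum_s\|y_s-\phi_{S^i_s}\|^2 .$$
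By running all tests and rounding, he can make the sum at most $d|L|\theta^2$, at cost at most $\bar c$. Hence every pure strategy that he uses satisfies
$$\|y_s-\phi_{S^i_s}\|\le\eta\qquad\text{for all }s. \tag{6}$$
By convexity, so does their average $\bar y_s$.

*Decoding is exact.* We show by induction on $s$ that $Y^j_s=P_s(X^j)$ for all forecasters. This is trivial for $s=0$. Assume it for $s$. Fix $j$, let $i=j+1$, and write $S=S^i_s$.

By the induction hypothesis, challenge $s$ is run with the true $R$. Including the expected fine of step 4, $S$ therefore maximizes
$$W_s(S)-\gamma_s\langle\bar y_s,\phi_S\rangle.$$
Let $S^*$ be a maximizer from Lemma 3, so that $\phi_{S^*}=\phi_s$. Optimality of $S$ and the first-order condition at $S^*$ give, respectively,
$$\gamma_s\langle\bar y_s,\phi_S-\phi_s\rangle\ \le\ W_s(S)-W_s(S^*)\ \le\ \gamma_s\langle\phi_s,\phi_S-\phi_s\rangle .$$
So $\langle\bar y_s-\phi_s,\phi_S-\phi_s\rangle\le0$. Together with (6), this yields
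$$\|\phi_S-\phi_s\|^2\le\langle\phi_S-\bar y_s,\ \phi_S-\phi_s\rangle\le\eta\,\|\phi_S-\phi_s\| .$$

Thus $\|\phi_S-\phi_s\|\le\eta$. By (6), every pure strategy that $j$ uses has $\|y_s-\phi_s\|\le2\eta$. At each $x\in\mathcal X$ this gives
$$|y_s(x)-\phi_s(x)|\le2\eta/\sqrt q.$$
By the choice of $\eta$, the nearest value of $\phi_s$ is $\phi_s(x)$. Hence $Y^j_{s+1}=P_{s+1}(X^j)$. This completes the induction and the proof of Theorem 1. ∎

## 4 Minimizing the Principal's Loss

Mechanism 1 duplicates work and may need large wages. With reproducible tests, almost all of this expense can be avoided. For a function $g$ on $\mathcal X$, let $C^*(g)$ be the least expected cost of a plan that determines $g(X)$.

**Theorem 2.** *Suppose tests are reproducible. Then $P^*$ is the same for all $n\ge2$, and the following hold for every function $g$ on $\mathcal X$.*

*(a) If $g$ is not $P^*$-measurable, every mechanism, with any number of agents, has an equilibrium whose output differs from $g(X)$ with probability at least $q$.*

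*(b) If $g$ is $P^*$-measurable, then for every $\epsilon>0$ some two-agent mechanism outputs $g(X)$ with probability 1 in every equilibrium. In every equilibrium, both agents have nonnegative expected utility, the object is sold with probability at most $\epsilon$, and the expected loss is at most $C^*(g)+\epsilon$.*

*(c) In any mechanism, an equilibrium that outputs $g(X)$ with probability 1 and gives all agents nonnegative expected utility has expected loss at least $C^*(g)$.*

*Proof.* Here $R$ consists of copies of $P(X)$, so forgeability does not depend on $n$.

(a) In the equilibrium of Theorem 1(a), the output has the same law at any two points of one cell. Take two such points at which $g$ differs. Their conditional error probabilities sum to at least 1, and each point has probability at least $q$. A one-agent mechanism is covered by adding an idle agent.

(b) We may assume $g$ is not constant. Take Mechanism 1 with $n=2$, tuned for candidate probability 1, and double its $K$. For small $\alpha>0$, the principal secretly chooses one of three branches.

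- With probability $1-2\alpha$, she asks agent 1 for $g(X)$ and outputs his report.
- With probability $\alpha$, she does the same and also asks agent 2 to be a forecaster. Agent 1 is fined $\Lambda$ if his report differs from the value of $g$ on $Y^2_d$.
- With probability $\alpha$, she runs Mechanism 1 and outputs the value of $g$ on the forecaster's cell.

Agents are told only their own roles. The reporter's wage is $C^*(g)$. Forecasters and candidates get a flat wage covering $\bar c$ and the largest payment in Mechanism 1. This wage does not depend on $\alpha$.

Each agent is a forecaster with probability at most $2\alpha$, and his squared forecast errors have ex-ante weight $2\alpha K/(nd)$. So (6) holds with the same $\eta$. The rest of the proof of Theorem 1(b) is unchanged, and every forecaster's cell is correct.

Take $\Lambda>\bar c/(\alpha q)$. A pure reporting strategy that errs at any $x$ is then worse than running all tests and reporting correctly. So agent 1 reports correctly, uses a cheapest plan, and is never fined. The loss is at most $C^*(g)+O(\alpha)$, and a sale has probability at most $\alpha$. Take $\alpha$ small.

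(c) The loss equals the agents' total utility plus their total testing cost. Fix all random choices of the principal and the agents. The tests run by all agents, in chronological order and without repetition, form a plan. For almost every such choice this plan determines $g(X)$, so its expected cost is at least $C^*(g)$. ∎

## 5 Special Cases and Variants

### 5.1 Noisy tests

Call the tests *generic* if, for every nonempty proper subset $D\subset\mathcal X$, the map $x\mapsto\Pr[X^2\in D\mid X^1=x]$ is one-to-one.

With at least two states, this holds for Lebesgue-almost every choice of the laws of $X^1$ given $\omega$. Indeed, a coincidence between $x$ and $x'$ is a polynomial equation in these laws, so it suffices to see that it can fail. Give one state a full-support law $\lambda$, and give all other states a full-support law $\lambda'$. The equation fails whenever $\lambda(D)\ne\lambda'(D)$ and $\lambda(x)/\lambda'(x)\ne\lambda(x')/\lambda'(x')$.

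**Corollary 3.** *For generic tests and every $n\ge2$, the partition $P^*$ consists of singletons if (3) holds, and is trivial otherwise.*

*Proof.* By Example 1, $P^*$ is nontrivial exactly when (3) holds. In that case let $D$ be one of its cells. By Lemma 2, $B\mathbf 1_D$ is $P^*$-measurable. It is also one-to-one, so every cell is a singleton. ∎

### 5.2 Several effort levels

Let tests be reproducible. A *history* $h$ is a positive-probability record of tests run and their results. Put $\mu(h)=E[v\mid h]$.

Call $h$ *live* if some way of continuing from $h$, ending at a history $h'$, satisfies
$$E[\text{additional cost}\mid h]<E[(\mu(h')-\mu(h))^+\mid h].$$
Otherwise call it *dead*. Complete histories are dead.

**Proposition 4.** *Suppose tests are reproducible.*

*(a) If every history that leaves $v$ undetermined is live, then $v$ is a $P^*$-measurable function of $X$.*

*(b) If tests must be run in a fixed order, and $h^\dagger$ is the first dead history, then $E[v\mid P^*(X)]=\mu(h^\dagger)$.*

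*Proof.* Put $\bar v=E[v\mid P^*(X)]$. Let $F$ be a $P^*$-forger, and let $\tau_0$ be a cheapest plan that determines $P^*(X)$.

Let $\tau$ be any plan extending $\tau_0$. The answers of $F$ along $\tau$ identify the true cell, so $F$ spends at least $C(\tau_0)$ in expectation. Given the cell, these answers are independent of $\omega$. Summing (2) over $r$ therefore gives
$$C(\tau)-C(\tau_0)\ge E[(\mu_\tau-\bar v)^+].$$

Taking $\tau=\tau_0$ shows that $\mu_{\tau_0}\le\bar v$. The two have equal means, so $\mu_{\tau_0}=\bar v$. Extending $\tau_0$ at a single leaf then shows that every positive-probability leaf of $\tau_0$ is dead.

Under the hypothesis of (a), these leaves determine $v$, so $v=\mu_{\tau_0}=\bar v$.

For (b), consider the partition by $h^\dagger$. Let a responder answer honestly up to $h^\dagger$, and invent all later results from their conditional law. Its answers have the required distribution and satisfy (1). Condition (2) holds because $h^\dagger$ is dead. So this partition is forgeable, and $\bar v$ is a function of $h^\dagger$.

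The plan $\tau_0$ stops only at dead histories, so it never stops before $h^\dagger$. Hence $\mu(h^\dagger)=E[\mu_{\tau_0}\mid h^\dagger]=\bar v$. ∎

**Example 3.** Let $N$ be even. Successive tests reveal the steps of a fair random walk that starts at $1/2$, moves by $\pm1/N$, and is absorbed at 0 and 1. The value $v$ is its position after $m$ steps. Each test costs $1/(3N)$.

Every incomplete history before absorption is live, because one more step gives $E[(\mu(h')-\mu(h))^+\mid h]=1/(2N)$. So two agents can be made to reveal $v$ exactly. The expected absorption time is $N^2/4$, so $C^*(v)\to N/12$ as $m\to\infty$. An object worth at most 1 can thus enforce an arbitrarily expensive appraisal.

### 5.3 A single agent

Example 3 needs the second agent.

**Proposition 5.** *Suppose there is one agent, tests are reproducible, and $X$ determines $v$. If $C^*(v)\ge E[(v-Ev)^+]$, then in no mechanism does a strategy that reveals $v$ earn more than the supremum over strategies that never test.*

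*Proof.* A strategy $\sigma$ that never tests wins the object with some probability $a_\sigma$ and receives some expected payment $w_\sigma$. Put $U(z)=\sup_\sigma(a_\sigma z+w_\sigma)$. The supremum in the statement is $U(Ev)$.

In a fixed state, any strategy sends the same messages as one that never tests. So its utility before costs is at most $U(v)$. Since $0\le a_\sigma\le1$, we have $U(v)\le U(Ev)+(v-Ev)^+$. Revealing $v$ costs at least $C^*(v)$ in expectation, which cancels the possible gain. ∎

This argument does not use finiteness. With one test it proves the necessity in part (a) of the conjecture in [16]. Sufficiency is Theorem 1 of that paper.

Part (b) of that conjecture is false as stated. It allows different values $v_p$ and $v_a$ for principal and agent, and asserts that the loss is at least
$$c+\min_G E[(v_p-v_a)G(v_a)],$$
over cdfs $G$ with $E\int_0^{v_a}G=c$. Take $v_p=0$, $v_a$ uniform on $[0,1]$, and $c=1/200$. Then
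$$c=\int_0^1(1-r)G(r)\,dr\ge\tfrac12\Big(\int_0^1G\Big)^2,$$
so the asserted bound exceeds $-1/10$. But the mechanism of [16] with price $1/2$ is truthful here, and its loss can be arbitrarily close to $-1/4$.

## 6 An Alternative, Prior-Free Mechanism

Mechanism 1 is tailored to the prior and the tests. The following mechanism uses neither. Its messages are real numbers.

> **Mechanism 2.** *Parameters:* $K>0$ and $\beta\in(0,1/2)$.
>
> 1. Simultaneously and privately, each agent $i\in\{1,2\}$ submits a bid $b_i\in[0,1]$ and a forecast $f_i\in[0,1]$ of the other's bid. Agent 1 also submits $z\in\{0,1\}$. The output is $b_1$.
> 2. Agent $i$ pays $K(f_i-b_{3-i})^2$.
> 3. With probability $2\beta$, the principal picks an agent $i$ and a price $r\in[0,1]$ uniformly. He buys at $r$ if $b_i\ge r$.
> 4. Otherwise, agent 1 buys at price $b_2$ if $z=1$.

In this section the common prior is arbitrary. Agents may have arbitrary signals and tests, and may talk to each other beforehand. We assume only that each can, just before submitting, covertly learn $v$ at cost at most $\bar c$.

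When signals, tests and conversations are finite, an equilibrium exists, because action sets are compact and payoffs are continuous.

**Theorem 6.** *Under these assumptions, put $\delta=2\beta+(\bar c/K)^{1/4}$. In every equilibrium of Mechanism 2, $b_1$ is agent 1's posterior mean of $v$. Any further covert investigation available to him just before submitting, with cost $\kappa$ and resulting posterior mean $\mu'$, satisfies*
$$E[(\mu'-b_1)^+]\le E\kappa+\delta. \tag{7}$$

*Proof.* The bid $b_i$ enters agent $i$'s own payoff only through $\beta(b_iv-b_i^2/2)$. So it is his posterior mean given all he knows, including his own submissions.

Put $D_i=E[b_{3-i}(v-b_i)]$. Since $E[b_iv]=E[b_i^2]$,
$$E[(b_1-b_2)^2]=D_1+D_2 .$$

Agent $i$ could learn $v$ and replace $f_i$ by $f_i+4D_i(v-b_i)$, truncated to $[0,1]$. Truncation only helps him. We have $E[f_i(v-b_i)]=0$ and $E[(v-b_i)^2]\le1/4$, so his expected fine would fall by at least $4KD_i^2$. Thus $4KD_i^2\le\bar c$ for both agents, and
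$$E|b_1-b_2|\le(\bar c/K)^{1/4}.$$

Agent 1 could also investigate further, keep $b_1$ and $f_1$, and replace $z$ by $z'=\mathbf 1_{\mu'>b_1}$. Put $A=E[(z'-z)(v-b_2)]$, so that $A\le1$. Equilibrium requires $(1-2\beta)A\le E\kappa$, and hence $A\le E\kappa+2\beta$. Since $E[z(v-b_1)]=0$,
$$A\ge E[(\mu'-b_1)^+]-E|b_1-b_2| .$$
Combining these bounds gives (7). ∎

The theorem makes Mechanism 2 asymptotically optimal in accuracy in two settings. We make no claim about its loss.

*Tests in a fixed order.* Consider the setting of Proposition 4(b), with $v$ determined by $X$ and no other signals or communication. Let $\Gamma>0$ be the least, over live histories, of the best margin in the inequality defining liveness. (If no history is live, there is nothing to obtain.)

Apply (7) to the investigation that continues optimally from every live history. It shows that agent 1 stops at a live history with probability at most $\delta/\Gamma$. Otherwise he has reached $h^\dagger$. As $b_1$ is his best estimate,
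$$E[(v-b_1)^2]\le E[\operatorname{Var}(v\mid P^*(X))]+\delta/\Gamma .$$
So as $\beta\to0$ and $K\to\infty$, one family of mechanisms approaches the limit of Theorem 1 in every such instance.

*Unknown tests.* Applying (7) with $\mu'=v$ gives
$$E|v-b_1|=2E[(v-b_1)^+]\le2\bar c+2\delta .$$
For $\bar c\le1/4$, no finite mechanism guarantees less than $2\bar c$, even with a known prior and any number of agents. To see this, let $v=\frac12\pm2\bar c$ with equal probabilities, revealed by one test of cost $\bar c$. Condition (3) fails, so some equilibrium has an output independent of $v$.

## 7 Related Work

Paying for an unverifiable appraisal through a possible sale is the idea of Segal-Halevi et al. [16]. The random-price rule goes back to Becker, DeGroot and Marschak [4]. Li et al. [12] study the related problem of maximizing the incentive to learn with a bounded scoring rule, when the outcome is observed. Xia [17] characterizes what one expert can be induced to learn when payments can depend on an exogenous noisy signal. In our setting, that reference signal must itself be elicited.

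Peer prediction [13] and its extensions to costly effort [3, 11] make informative reporting one equilibrium among several. Gao, Wright and Leyton-Brown [8] show how cheap common signals undermine such schemes, and they study spot checks instead. De Alfaro et al. [7] obtain truthfulness in all equilibria from a hierarchy headed by a trusted supervisor. Our audits are in this tradition, but have no trusted source.

For agents who are informed for free, Abreu and Matsushima [1] introduced a measurability condition defined by repeatedly refining partitions. Their mechanisms elicit preferences through rare lotteries, and then elicit beliefs about what has already been elicited; see also [6]. We borrow this architecture. Once learning is costly and adaptive, a difference in preferences no longer suffices to separate two results, and forgeability takes its place.

The closest work on costly learning is by Pei and Strulovici [14], whose agents either learn the state or do not. They mainly study robust implementation in some equilibrium. They also show that a no-learning equilibrium always exists when preferences are state-independent or costs are high, and they give a sufficient condition for full implementation using one agent. Example 1 is an obstruction of their kind. We know of no earlier characterization of the partial information that can be guaranteed with adaptive costly tests.

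Several proof ideas have earlier sources. The duality between payments and undetectable deviations is developed by Rahman [15]. Forgers are modeled on the simulators of zero-knowledge proofs [9]. Halac, Lipnowski and Rappoport [10] use privately assigned roles to eliminate bad equilibria. The objective in Lemma 3 is a congestion potential in the sense of [5]. The agreement step in Theorem 6 is a quantitative form of Aumann's argument [2].

## 8 Discussion and Future Work

With one agent, the profit from an informed purchase must cover the entire appraisal. With two agents and reproducible tests, it is enough that it covers one step at a time. Theorem 1 says exactly where this process stops. Its assumptions suggest three further questions.

**Bounded fines.** Our mechanisms use large, rarely assessed fines, and rely on risk neutrality. Theorem 1(a) still applies when payments are capped, but the limit may no longer be attainable. Mechanism 1 can also be very large, since it ranges over all plans.

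**Different experts.** Symmetry lets forecasters take over what a candidate has learned, which frees the object for the next stage. If some information is available to only one agent, the object may have to support several incentives at once. The limit in that case is open.

**Communication.** Theorems 1(b) and 2(b) need roles to stay private, whereas Theorem 6 tolerates conversation. It is open how much of $P^*$ survives when agents can talk freely.
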